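\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\T}{\mathsf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Lap}{\mathbf{\Delta}}
\newcommand{\Mb}{M_{\rm b}}
\newcommand{\Mo}{M_{\rm o}}
\newcommand{\Lb}{L_{\rm b}}
\newcommand{\Lo}{L_{\rm o}}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\ho}{h_{\rm o}}
\newcommand{\pb}{p_{\rm b}}
\newcommand{\po}{p_{\rm o}}
\newcommand{\gb}{\gamma_{\rm b}}
\newcommand{\go}{\gamma_{\rm o}}
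\newcommand{\hmin}{h_{\min}}
\newcommand{\hmax}{h_{\max}}

\begin{document}

\title{Impact of irregularly spaced observations with correlated errors on the conditioning of one-dimensional variational data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlated observation errors change the condition number of the Hessian matrix $\bS$ of variational data assimilation, preconditioned by the background-error covariance matrix. For diffusion-based covariance models with constant parameters on a periodic one-dimensional grid, Goux et al.\ (2022) obtained an explicit bound $\eta$ on the condition number of an approximation of $\bS$, assuming equally spaced observations.

In this article, we bound the condition number of $\bS$ itself, from above and below, for direct observations at any proper subset of the grid points. The inverse observation-error covariance matrix is built from divided differences. It is the matrix of Goux et al.\ on uniform networks, and the mass-lumped finite element matrix on all networks if the number $\Mo$ of diffusion steps is at most two. For all parameter values, $\kappa(\bS)-1\le(1+\varepsilon)(\eta-1)$, where $\eta$ is evaluated at the smallest gap between observations and $\varepsilon$ is explicit and of second order in the largest gap. When the background error is the smoother of the two, our estimates determine $\kappa(\bS)$ to second order in the largest gap, however irregular the network. No such bound holds for the mass-lumped finite element matrix if $\Mo\ge3$. If $\Mo\ge4$ and the background error is at least as smooth, deleting one observation from a uniform network of spacing $h$ gives a condition number of exact order $h^{7-2\Mo}$. Under a smoothness condition, a first-order estimate is also proved for Cartesian product networks in higher dimensions.
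\end{abstract}

\section{Introduction}

Variational data assimilation estimates the state of the atmosphere or ocean by a weighted least-squares fit to a background state and to observations. The weights are the inverses of the background- and observation-error covariance matrices, $\bB$ and $\bR$. The resulting linear systems are usually solved by the conjugate gradient (CG) method with $\bB$ as preconditioner. Since few iterations can be afforded, it is useful to know in advance how the choice of $\bR$ affects the condition number of the preconditioned Hessian matrix $\bS$.

Implicit diffusion operators represent Mat\'ern correlations through a length-scale $L$ and a number of steps $M$, and have sparse inverses \citep{Mirouze}. \citet{Guillet} adapted them to observation errors by using finite elements with nodes at the observation locations; see \citet{Lindgren} for the related construction in spatial statistics. \citet{Goux25} applied the method along altimeter tracks, which are one-dimensional (1D) networks.

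The conditioning of $\bS$ was studied by \citet{Haben} for diagonal $\bR$ and by \citet{Tabeart} for general $\bR$. The latter bounds allow any network, but they either involve products of the covariance matrices or treat $\bB$ and $\bR$ separately, which can overestimate the condition number by orders of magnitude. The closest work to ours is that of \citet{Goux22}, whose Theorem~5 gives a closed-form bound $\eta$ in terms of the diffusion parameters.\footnote{Theorem numbers refer to the arXiv version of that article.} That theorem has two restrictions. It concerns a simplified matrix $\bS_{\rm o}$, in which $\bB$ is rediscretised on the observation grid, and its relevance to $\bS$ is supported numerically. It also needs equally spaced observations, so that the rejection of one observation by quality control invalidates the Fourier analysis on which it rests. The theoretical framework of \citet{Goux25} is likewise uniform. In relation to the first restriction, \citet{Guinness} compared sampled and rediscretised Mat\'ern spectra on regular grids, through expansions at the extreme frequencies for low orders of smoothness.

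We remove both restrictions. On a periodic 1D grid of size $\hb$, with constant parameters and with direct observations at grid points whose gaps lie between $\hmin$ and $\hmax$, we prove that
\[
\kappa(\bS)\le 1+\Big(1+\frac{\hmax^2-\hb^2}{6\Mb\Lb^2}\Big)\big(\eta(\hmin)-1\big),
\]
together with a lower bound (Theorem~\ref{th_main}). The subscripts b and o refer to the background and the observations. The theorem of \citet{Goux22} is the case $\hmax=\hb$. On irregular networks, the result concerns a divided-difference discretisation of $\bR^{-1}$, which is the mass-lumped finite element discretisation when $\Mo\le2$. We show that the distinction is necessary when $\Mo\ge3$ (Theorem~\ref{th_fe}).

Some of the ingredients are known. Representing $\bR^{-1}$ by weighted derivatives of the observations was proposed by \citet{Brankart} and related to diffusion by \citet{Guillet}. Our difference matrices are familiar from trend filtering \citep{Tibshirani}. The averaging property of divided differences that we use in place of Fourier analysis goes back to Popoviciu and belongs to the theory of discrete B-splines \citep{deBoor76,deBoorPinkus}.

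Section~\ref{sec_problem} defines the problem and the weighting matrices. Section~\ref{sec_cond} contains the bounds and their consequences, Section~\ref{sec_num} evaluates them on an example, and Section~\ref{sec_concl} concludes. The longer proofs are in Appendices~\ref{app_prop}--\ref{app_dim}.

\section{The weighted least-squares problem}
\label{sec_problem}

\subsection{Problem formulation}

Given an observation operator $\bH\in\mathbb{R}^{m\times n}$ and an innovation vector $\mathbf{d}$, the analysis increment minimises
\[
J(\bu)=\tfrac12\bu^\T\bB^{-1}\bu+\tfrac12(\bH\bu-\mathbf{d})^\T\bR^{-1}(\bH\bu-\mathbf{d}).
\]
With $\bB=\mathbf{U}\mathbf{U}^\T$ and $\mathbf{U}$ square, the preconditioned Hessian matrix is
\[
\bS=\bI_n+\mathbf{U}^\T\bH^\T\bR^{-1}\bH\mathbf{U}.
\]
For a fixed tolerance, CG needs at most $O(\sqrt{\kappa(\bS)})$ iterations, where $\kappa=\lambda_{\max}/\lambda_{\min}$ \citep{Saad}. We have $\lambda_{\min}(\bS)\ge1$, with equality if $m<n$. Hence $\kappa(\bS)\le\lambda_{\max}(\bS)$, with equality if $m<n$, and
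\begin{equation}
\lambda_{\max}(\bS)=1+\max_{\bu\in\mathbb{C}^n\setminus\{0\}}\frac{\bu^*\bH^\T\bR^{-1}\bH\bu}{\bu^*\bB^{-1}\bu}.
\label{eq_ray}
\end{equation}
We write $\mathbf{X}\preceq\mathbf{Y}$ if $\mathbf{Y}-\mathbf{X}$ is positive semi-definite. For positive-definite $\mathbf{X}$ and $\mathbf{Y}$,
\begin{equation}
\bH^\T\mathbf{Y}^{-1}\bH\preceq C\,\mathbf{X}^{-1}\quad\Longleftrightarrow\quad\bH\mathbf{X}\bH^\T\preceq C\,\mathbf{Y},
\label{eq_dual}
\end{equation}
since both statements mean that $\|\mathbf{Y}^{-1/2}\bH\mathbf{X}^{1/2}\|_2^2\le C$.

\subsection{Weighting matrices on an irregular network}

The domain is periodic, of length $\ell=n\hb$ with $n\ge2$, and the grid points are $t\hb$, $t\in\mathbb{Z}$. Vectors are identified with periodic sequences. Let $[\partial\bu]_t=(u_{t+1}-u_t)/\hb$ and $\|\bu\|^2=\hb\sum_{t=0}^{n-1}|u_t|^2$. The negative Laplacian $-\Lap=\partial^\T\partial$ has the eigenvectors $u_t=e^{2\pi\mathrm{i}qt/n}$ and eigenvalues
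\[
s_q=4\hb^{-2}\sin^2(\pi q/n).
\]

The \emph{covariance parameters} are the standard deviations $\sigma_{\rm b},\sigma_{\rm o}>0$, the length-scales $\Lb,\Lo>0$ and the integers $\Mb,\Mo\ge1$. We set
\[
\pb(s)=(1+\Lb^2s)^{\Mb},\qquad \gb=\sigma_{\rm b}^2\nu_{\rm b}\Lb,\qquad
\nu_{\rm b}=\frac{2^{2\Mb-1}[(\Mb-1)!]^2}{(2\Mb-2)!},
\]
define $\po$, $\go$ and $\nu_{\rm o}$ in the same way, and put
\[
\alpha=\gb/\go,\qquad \phi(s)=\po(s)/\pb(s).
\]
As in \citet{Goux22}, the background weighting matrix is
\[
\bB^{-1}=\gb^{-1}\hb\,\pb(-\Lap).
\]

A \emph{network} is a strictly increasing sequence of grid points $(z_j)_{j\in\mathbb{Z}}$ with $z_{j+m}=z_j+\ell$, and $\bH$ selects the values at these points. The gaps $g_j=z_{j+1}-z_j$ have minimum $\hmin$ and maximum $\hmax$, and we write
\[
\delta=\sqrt{\hmax^2-\hb^2}.
\]
Define the weights $w^0_j=(g_{j-1}+g_j)/2$ and $w^k_j=(z_{j+k}-z_j)/k$ for $k\ge1$, and the $m\times m$ matrices
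\begin{equation}
\bD_0=\bI_m,\qquad [\bD_k\by]_j=\frac{[\bD_{k-1}\by]_{j+1}-[\bD_{k-1}\by]_j}{w^k_j},\qquad
\bQ_k=\bD_k^\T\operatorname{diag}(w^k_j)\,\bD_k .
\label{eq_D}
\end{equation}
Thus $[\bD_k\by]_j$ is $k!$ times the divided difference $[z_j,\dots,z_{j+k}]\by$. For each $k$, the weights lie in $[\hmin,\hmax]$ and sum to $\ell$ over a period. For a polynomial $c(s)=\sum_kc_ks^k$, let $\bQ[c]=\sum_kc_k\bQ_k$. The observation weighting matrix is
\begin{equation}
\bR^{-1}=\go^{-1}\bQ[\po]=\go^{-1}\sum_{k=0}^{\Mo}\binom{\Mo}{k}\Lo^{2k}\,\bQ_k .
\label{eq_R}
\end{equation}
It is positive definite and has at most $2\Mo+1$ non-zero elements per row.

On a uniform network of spacing $\ho$, we have $\bQ_k=\ho(-\Lap_{\ho})^k$, where $\Lap_{\ho}$ is the finite-difference Laplacian of the network. Equation~\eqref{eq_R} then gives exactly the matrix of \citet{Goux22}, for every $\Mo$. On a general network, $\bQ_0$ and $\bQ_1$ are the lumped mass matrix and the stiffness matrix of linear finite elements. The 1D mass-lumped form of the operator of \citet{Guillet}, with constant normalisation, is
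\begin{equation}
\widehat\bR^{-1}=\go^{-1}\bQ_0\big(\bI_m+\Lo^2\bQ_0^{-1}\bQ_1\big)^{\Mo}.
\label{eq_Rfe}
\end{equation}
Since $[\bQ_0^{-1}\bQ_1\by]_{j+1}=-[\bD_2\by]_j$ and $w^0_{j+1}=w^2_j$, we have $\bQ_1\bQ_0^{-1}\bQ_1=\bQ_2$. Therefore $\widehat\bR=\bR$ on every network if $\Mo\le2$. This includes the second-order auto-regressive model, which is the main practical case in \citet{Goux22}.

For every $\Mo$, the matrix $\bR$ approximates the intended covariance function, namely the periodic Mat\'ern function $\go G$ with
\[
G(z)=\frac1\ell\sum_{q\in\mathbb{Z}}\frac{e^{2\pi\mathrm{i}qz/\ell}}{\po(4\pi^2q^2/\ell^2)}.
\]

\begin{proposition}
\label{pr_cons}
There is a constant $C$, depending only on $\ell$, $\sigma_{\rm o}$, $\Lo$ and $\Mo$, such that $|[\bR]_{j,j'}-\go G(z_j-z_{j'})|\le C\hmax$ for every network and all $j,j'$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app_prop}.
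\end{proof}

\section{Conditioning of the preconditioned linear system}
\label{sec_cond}

We first recall the bound to be improved. For $h>0$, let
\[
\eta(h)=1+\alpha\max_{0\le s\le4/h^2}\phi(s).
\]
When $\Mo<\Mb$, define
\begin{equation}
s^\star(L)=\frac{\Mo L^2-\Mb\Lb^2}{(\Mb-\Mo)L^2\Lb^2}.
\label{eq_star}
\end{equation}
The maximum in $\eta(h)$ equals $\phi(s^\star(\Lo))$ if $\Mo<\Mb$ and $0<s^\star(\Lo)<4/h^2$, and $\max\{1,\phi(4/h^2)\}$ otherwise. These are the two cases of the formula of \citet{Goux22}.

\begin{theorem}[Theorem~5 of \citealp{Goux22}]
\label{th_old}
On a uniform network of spacing $\ho$, let $\bB_{\rm o}^{-1}=\gb^{-1}\ho\,\pb(-\Lap_{\ho})$ and $\bS_{\rm o}=\bI_m+\bR^{-1}\bB_{\rm o}$. Then $\kappa(\bS_{\rm o})\le\eta(\ho)$.
\end{theorem}

One cannot simply replace $\bS_{\rm o}$ by $\bS$ here. By Theorem~3 of \citet{Goux22}, if $\ho=\zeta\hb$ then $1+\alpha\sum_{r=0}^{\zeta-1}1/\pb(s_{rm})$ is an eigenvalue of $\bS$. Consequently, $\kappa(\bS)>\eta(\ho)$ whenever $\zeta\ge2$ and $\eta(\ho)=1+\alpha$.

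\subsection{Influence of $\bH$ as an arbitrary selection operator}

The first lemma expresses differences on the network as averages of differences on the model grid. The coefficients are discrete B-splines, and we include a proof of the properties that we need.

\begin{lemma}
\label{lm_avg}
Let $k\ge1$. There are numbers $\beta_{j,t}=\beta_{j+m,t+n}\ge0$, which vanish unless $z_j\le t\hb\le z_{j+k}$, such that for every sequence $\bu$ on the grid, periodic or not,
\begin{equation}
[\bD_k\bH\bu]_j=\sum_{t\in\mathbb{Z}}\beta_{j,t}[\partial^k\bu]_t,\qquad
\sum_{t\in\mathbb{Z}}\beta_{j,t}=1,\qquad \sum_{j\in\mathbb{Z}}w^k_j\beta_{j,t}=\hb .
\label{eq_avg}
\end{equation}
The variance $V_j$ of $t\hb$ under the probabilities $(\beta_{j,t})_t$ is at most $k\delta^2/12$.
\end{lemma}
\begin{proof}
Let $x_0<\dots<x_k$ be grid points, and let $x\in(x_0,x_k)$ be a further grid point. With $f(z)=[x_1,\dots,x_{k-1},z]\bu$, the identity $f(x_k)-f(x_0)=(f(x)-f(x_0))+(f(x_k)-f(x))$ reads
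\[
[x_0,\dots,x_k]\bu=\frac{x-x_0}{x_k-x_0}[x_0,\dots,x_{k-1},x]\bu+\frac{x_k-x}{x_k-x_0}[x_1,\dots,x_k,x]\bu .
\]
Both sets of nodes on the right have smaller diameter. By induction, $[x_0,\dots,x_k]\bu$ is a convex combination of divided differences on consecutive grid points in $[x_0,x_k]$. This gives the first two identities. The coefficients are unique because $\partial^k\bu$ can be any sequence, and their periodicity follows.

Next, fix $t$ and choose $\bu$ such that $[\partial^{k-1}\bu]_{t'}$ is $0$ for $t'\le t$ and $\hb$ for $t'>t$. Then
\[
w^k_j\beta_{j,t}=[\bD_{k-1}\bH\bu]_{j+1}-[\bD_{k-1}\bH\bu]_j .
\]
By the first two identities at order $k-1$ (or directly if $k=1$), $[\bD_{k-1}\bH\bu]_j$ is $0$ far to the left and $\hb$ far to the right. Summing over $j$ gives the third identity.

Finally, for nodes with mean $\bar x$, put $\Omega=\sum_i(x_i-\bar x)^2=\frac1{k+1}\sum_{i<i'}(x_i-x_{i'})^2$. Divided differences of monomials are complete symmetric polynomials of the nodes, so
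\[
[x_0,\dots,x_k]z^{k+1}=(k+1)\bar x,\qquad 2\,[x_0,\dots,x_k]z^{k+2}=(k+1)(k+2)\bar x^2+\Omega .
\]
Applying \eqref{eq_avg} to these two monomials gives $(k+1)(k+2)V_j=\Omega_j-\Omega_{\rm b}$, where $\Omega_j$ corresponds to $z_j,\dots,z_{j+k}$ and $\Omega_{\rm b}=k(k+1)(k+2)\hb^2/12$ to consecutive grid points. As $\Omega$ increases with each gap, $\Omega_j\le k(k+1)(k+2)\hmax^2/12$.
\end{proof}

\begin{lemma}
\label{lm_up}
For every $k\ge1$,
\begin{equation}
\bH^\T\bQ_k\bH\preceq\hb(-\Lap)^k.
\label{eq_contr}
\end{equation}
If $L>0$ and $c$ is a polynomial with non-negative coefficients such that $c_1\ge L^2c_0$, then
\begin{equation}
\bH^\T\bQ[c]\bH\preceq\Big(1+\frac{\delta^2}{6L^2}\Big)\hb\,c(-\Lap).
\label{eq_samp}
\end{equation}
\end{lemma}
\begin{proof}
Jensen's inequality, periodicity and \eqref{eq_avg} give
\[
\sum_{j=0}^{m-1}w^k_j[\bD_k\bH\bu]_j^2\le\sum_{j=0}^{m-1}\sum_{t\in\mathbb{Z}}w^k_j\beta_{j,t}[\partial^k\bu]_t^2
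=\sum_{t=0}^{n-1}\sum_{j\in\mathbb{Z}}w^k_j\beta_{j,t}[\partial^k\bu]_t^2=\|\partial^k\bu\|^2,
\]
which is \eqref{eq_contr}. The polynomial $c(s)-c_0(1+L^2s)$ has non-negative coefficients and no constant term. It therefore suffices to prove \eqref{eq_samp} for $c(s)=1+L^2s$. If $\delta=0$, all grid points are observed and there is equality. Otherwise, choose units with $\hb=1$ and put $\theta=\delta^2/(6L^2)>0$.

Consider one gap, with grid points $0,\dots,N$, and let $b=(N^2-1)/6\le\theta L^2$. Write
\[
A(u)=\tfrac12(u_0^2+u_N^2)+\sum_{t=1}^{N-1}u_t^2,\qquad E(u)=\sum_{t=0}^{N-1}(u_{t+1}-u_t)^2 .
\]
Split $u=v+r$, where $v$ is linear and $r_0=r_N=0$. Then $E(u)=E(v)+E(r)$ and $E(v)=(u_N-u_0)^2/N$. Summing the squares of $v$ gives
\[
\tfrac N2(u_0^2+u_N^2)=A(v)+bE(v).
\]
The Cauchy--Schwarz inequality on each side of $t$ gives $r_t^2\le t(N-t)E(r)/N$. Summing over $t$, we obtain $A(r)\le bE(r)$, with the same constant $b$. Hence
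\[
A(v)\le(1+\theta)A(u)+(1+\theta^{-1})A(r)\le(1+\theta)\big(A(u)+L^2E(r)\big),
\]
and therefore
\[
\tfrac N2(u_0^2+u_N^2)+L^2\frac{(u_N-u_0)^2}{N}\le A(v)+(1+\theta)L^2E(v)\le(1+\theta)\big(A(u)+L^2E(u)\big).
\]
The sum of these inequalities over the gaps of one period is \eqref{eq_samp}.
\end{proof}

\begin{lemma}
\label{lm_low}
If $u_t=e^{2\pi\mathrm{i}qt/n}$, then $|[\bD_k\bH\bu]_j|^2\ge s_q^k\,(1-k\delta^2s_q/12)$ for all $j$ and all $k\ge0$.
\end{lemma}
\begin{proof}
The case $k=0$ is immediate. For $k\ge1$, $\partial^k\bu$ is $\bu$ times a number of modulus $s_q^{k/2}$. Since $|\sin(rx)|\le|r||\sin x|$ for integers $r$,
\[
\Big|\sum_t\beta_{j,t}u_t\Big|^2=1-2\sum_{t,t'}\beta_{j,t}\beta_{j,t'}\sin^2\frac{\pi q(t-t')}{n}\ge1-s_qV_j .
\]
The result follows from Lemma~\ref{lm_avg}.
\end{proof}

\subsection{Bounds for the $\bB$-preconditioned Hessian matrix}

We can now state the main result.

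\begin{theorem}
\label{th_main}
Let $\bR$ be given by \eqref{eq_R}, and let
\[
\varepsilon=\frac{\hmax^2-\hb^2}{6\Mb\Lb^2}.
\]
For every network and all covariance parameters,
\begin{equation}
\kappa(\bS)\le1+(1+\varepsilon)\big(\eta(\hmin)-1\big).
\label{eq_upper}
\end{equation}
If $m<n$, then also
\begin{equation}
\kappa(\bS)\ge1+\alpha\max_q\Big(1-\frac{\Mo\delta^2s_q}{12}\Big)\phi(s_q).
\label{eq_lower}
\end{equation}
The number $6$ in $\varepsilon$ is the largest for which \eqref{eq_upper} holds for all parameters, even if only uniform networks are considered.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

If all grid points are observed, then $\varepsilon=0$ and $\bS$ has the spectrum of $\bS_{\rm o}$, so \eqref{eq_upper} contains Theorem~\ref{th_old}. If $\Mo\le\Mb$, then $\phi$ is bounded, and \eqref{eq_upper} stays bounded however closely the observations are clustered. Some dependence on $\hmax$ is unavoidable: an observation next to the largest gap has weight $w^0_j\ge\hmax/2$, so $\lambda_{\max}(\bS)\ge1+\hmax[\bB]_{0,0}/(2\go)$.

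The first corollary controls the approximation made by \citet{Goux22} at all frequencies.

\begin{corollary}
\label{co_unif}
On a uniform network, $\bH\bB\bH^\T\preceq(1+\varepsilon)\bB_{\rm o}$.
\end{corollary}
\begin{proof}
Apply \eqref{eq_samp} with $c=\pb$ and $L^2=\Mb\Lb^2$, and then \eqref{eq_dual}.
\end{proof}

The second corollary describes dense networks. We write $X\asymp Y$ if $X/Y$ lies between two positive constants for all sufficiently small $\hmax$. The constants may depend on $\ell$ and the covariance parameters, but not on $\hb$.

\begin{corollary}
\label{co_dense}
Assume that $m<n$.
\begin{enumerate}
\item[(i)] If $\Mo<\Mb$, then $|\kappa(\bS)-1-\alpha\max_q\phi(s_q)|\le C\delta^2$ for every network, where $C$ depends only on the covariance parameters.
\item[(ii)] If $\Mo>\Mb$, then $\kappa(\bS)\asymp\hmax^{-2(\Mo-\Mb)}$ on any family of networks with $\hmax/\hmin$ bounded, with constants that also depend on this bound.
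\end{enumerate}
\end{corollary}
\begin{proof}
(i) Equations~\eqref{eq_ray} and \eqref{eq_samp}, with $c=\po$, give
\[
\kappa(\bS)\le1+\alpha\Big(1+\frac{\delta^2}{6\Mo\Lo^2}\Big)\max_q\phi(s_q).
\]
Combine this with \eqref{eq_lower}, noting that $\phi(s)$ and $s\phi(s)$ are bounded on $[0,\infty)$.

(ii) The upper bound follows from \eqref{eq_upper}. We have $s_1\le4\pi^2/\ell^2$, $s_{q+1}\le4s_q$ for $1\le q<\lfloor n/2\rfloor$, and $s_{\lfloor n/2\rfloor}\ge3/\hb^2$. For small $\hmax$, some $s_q$ thus satisfies $1\le\Mo\hmax^2s_q\le4$. For this $q$, \eqref{eq_lower} gives $\kappa(\bS)\ge\frac23\alpha\phi(s_q)$, which has the required order.
\end{proof}

Corollary~2 of \citet{Goux22} shows that, for $\Mo<\Mb$ and under a resolution condition, the bound $\eta$ is smallest when the Stein length-scales $\rho_{\rm o}=\Lo\sqrt{2\Mo-1}$ and $\rho_{\rm b}=\Lb\sqrt{2\Mb-1}$ are equal. With a lower bound available, this choice can be compared with the true optimum.

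\begin{corollary}
\label{co_stein}
Assume that $m<n$ and $\Mo\le\Mb$. Fix the network and all parameters except $\Lo$, and let $\kappa^\star$ be the value of $\kappa(\bS)$ when $\rho_{\rm o}=\rho_{\rm b}$. For every $\Lo>0$ and every $q$, with $x=\rho_{\rm b}\sqrt{s_q}$,
\[
\kappa(\bS)-1\ge\frac{1-\Mo\delta^2s_q/12}{1+\varepsilon}\;x\,e^{(1-x^2)/2}\,(\kappa^\star-1).
\]
\end{corollary}
\begin{proof}
We may assume that the right-hand side is positive. The function $\psi_{\rm o}(y)=(1+y^2)^{\Mo}/y$, $y>0$, attains its minimum $\psi_{\rm o}^\star$ at $y=(2\Mo-1)^{-1/2}$. Define $\psi_{\rm b}$ and $\psi_{\rm b}^\star$ likewise. With $\alpha_0=\sigma_{\rm b}^2\nu_{\rm b}/(\sigma_{\rm o}^2\nu_{\rm o})$,
\[
\alpha\phi(s)=\alpha_0\,\psi_{\rm o}(\Lo\sqrt s)/\psi_{\rm b}(\Lb\sqrt s).
\]
Put $K=\alpha_0\psi_{\rm o}^\star/\psi_{\rm b}^\star$. If $\rho_{\rm o}=\rho_{\rm b}$, then either $\Mo=\Mb$ and $\phi$ is constant, or $s^\star(\Lo)=\rho_{\rm b}^{-2}$. In both cases $\sup_{s\ge0}\alpha\phi(s)=K$, so \eqref{eq_upper} gives
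\begin{equation}
\kappa^\star\le1+(1+\varepsilon)K.
\label{eq_K1}
\end{equation}
Moreover,
\[
\frac{\psi_{\rm b}^\star}{\psi_{\rm b}(\Lb\sqrt{s_q})}=x\Big(1+\frac{x^2-1}{2\Mb}\Big)^{-\Mb}\ge xe^{(1-x^2)/2}.
\]
Since $\psi_{\rm o}\ge\psi_{\rm o}^\star$, \eqref{eq_lower} gives, for every $\Lo$,
\begin{equation}
\kappa(\bS)\ge1+(1-\Mo\delta^2s_q/12)\,xe^{(1-x^2)/2}K.
\label{eq_K2}
\end{equation}
Eliminating $K$ between \eqref{eq_K1} and \eqref{eq_K2} completes the proof.
\end{proof}

Note that $xe^{(1-x^2)/2}=1-O((x-1)^2)$ and that consecutive values of $x$ differ by at most $2\pi\rho_{\rm b}/\ell$. For fixed $\Mo\le\Mb$ and $\hmax\ll\rho_{\rm b}\ll\ell$, matching the Stein length-scales is thus optimal on every network up to a relative error $O(\hmax^2/\rho_{\rm b}^2+\rho_{\rm b}^2/\ell^2)$.

\subsection{Conditioning with the finite element operator}

Let $\widehat\bS$ be the preconditioned Hessian matrix obtained with \eqref{eq_Rfe} in place of \eqref{eq_R}. It equals $\bS$ on uniform networks. If $\Mo\le\Mb$, Theorem~\ref{th_main} shows that $\kappa(\bS)$ remains bounded as $\hmax\to0$, whatever the network. The next theorem shows that $\kappa(\widehat\bS)$ has this property only for $\Mo\le2$.

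\begin{theorem}
\label{th_fe}
Assume that $m<n$ and $\Mo\le\Mb$.
\begin{enumerate}
\item[(i)] If $\Mo\le2$, then $\widehat\bS=\bS$ on every network.
\item[(ii)] If $\Mo=3$, then $\kappa(\widehat\bS)-1\le(\hmax/\hmin)(\kappa(\bS)-1)$ on every network. If the gaps alternate between $\hmin$ and $\hmax$, then $\kappa(\widehat\bS)\asymp\hmax/\hmin$.
\item[(iii)] If $\Mo\ge4$ and all gaps lie in $[h,2h]$, then $\kappa(\widehat\bS)=O(h^{6-2\Mo})$ as $h\to0$. If the gaps alternate between $h$ and $2h$, then $\kappa(\widehat\bS)\asymp h^{6-2\Mo}$.
\item[(iv)] If $\Mo\ge4$ and one observation is deleted from a uniform network of spacing $h$, then $\kappa(\widehat\bS)\asymp h^{7-2\Mo}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_fe}.
\end{proof}

The exponents do not involve $\Mb$, so a smoother background error does not prevent the growth. Replacing \eqref{eq_Rfe} by \eqref{eq_R} prevents it without widening the stencil.

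\subsection{Product networks in higher dimensions}

Consider a periodic grid with $n$ points in each of $d\ge2$ directions. Let $\Lap$ now be the $(2d+1)$-point Laplacian, and let $\bB^{-1}=\gb^{-1}\hb^d\,\pb(-\Lap)$. The observations lie on a Cartesian product of $d$ networks, with matrices $\bQ^{(1)}_k,\dots,\bQ^{(d)}_k$, and $\hmax$ is the largest gap in any of them. Expanding $\po(x_1+\dots+x_d)=\sum_{\mathbf{k}}a_{\mathbf{k}}x_1^{k_1}\cdots x_d^{k_d}$, we define
\begin{equation}
\bR^{-1}=\go^{-1}\sum_{\mathbf{k}}a_{\mathbf{k}}\,\bQ^{(1)}_{k_1}\otimes\dots\otimes\bQ^{(d)}_{k_d}.
\label{eq_Rd}
\end{equation}
On a uniform network this is the usual finite-difference diffusion model. Here $\gb$ and $\go$ may be any positive normalisation constants, and $\alpha=\gb/\go$.

\begin{theorem}
\label{th_dim}
Let $\bR$ be given by \eqref{eq_Rd}. If $\Mb\ge\Mo+d-1$ and $0<\delta\le\Lb$, then
\[
\big|\kappa(\bS)-1-\alpha\max_s\phi(s)\big|\le C\delta,
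\]
where $s$ runs over the eigenvalues of $-\Lap$ and $C$ depends only on $d$, $\alpha$, $\pb$ and $\po$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_dim}.
\end{proof}

The smoothness condition reduces to $\Mo<\Mb$ when $d=2$, and also when $d=3$ and both numbers are even.

\section{Numerical illustration}
\label{sec_num}

We evaluate the bounds for the baseline configuration of \citet{Goux22}: $\ell=2000$~km, $\hb=4$~km, $\sigma_{\rm b}=\sigma_{\rm o}$, $\Mb=8$, $\Lb=60/\sqrt{13}$~km and $\Mo=2$. Then $\rho_{\rm b}\approx64.45$~km and $K\approx1.13241$, and the Stein length-scales agree when $\Lo\approx37.2$~km. Table~\ref{tab} lists the right-hand sides of \eqref{eq_K2}, with $q=5$, and of \eqref{eq_K1}. No simulation is involved. Each column is valid for all networks with $m<n$ whose gaps do not exceed the stated value. As $\Mo=2$, the table also applies to the finite element operator.

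\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Largest gap allowed (km) & 8 & 16 & 24 & 32\\
\hline
Lower bound on $\kappa(\bS)$, for every $\Lo$ & 2.130 & 2.121 & 2.106 & 2.085\\
Upper bound on $\kappa(\bS)$, for $\rho_{\rm o}=\rho_{\rm b}$ & 2.137 & 2.153 & 2.181 & 2.219\\
\hline
\end{tabular}
\caption{Bounds on the condition number, rounded outwards.}
\label{tab}
\end{table}

Even when the gaps vary freely between $4$ and $32$~km, tuning $\Lo$ to the particular network cannot lower the condition number by more than $6.1\%$ relative to the choice $\rho_{\rm o}=\rho_{\rm b}$.

\section{Summary and conclusions}
\label{sec_concl}

The bound of \citet{Goux22} was derived for a simplified Hessian matrix and equally spaced observations. We have shown that, after an explicit correction of second order in the largest gap, it holds for the actual Hessian matrix on every 1D network of grid points, provided that $\bR^{-1}$ is discretised by divided differences. For $\Mo\le\Mb$, a lower bound shows that matching the Stein length-scales nearly minimises the true condition number, when these scales are large compared with the gaps and small compared with the domain.

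The results cover the mass-lumped finite element operator for $\Mo\le2$ and fail for it when $3\le\Mo\le\Mb$. This failure concerns the condition number and does not give a lower bound on the number of CG iterations. In Theorem~\ref{th_fe}(iv), for instance, $\widehat\bS-\bS$ has bounded rank, so only a bounded number of eigenvalues diverge.

We have assumed a periodic domain, constant parameters and normalisation factors, and direct observations at grid points. The upper and lower bounds separate when some gap is much longer than $\Lb\sqrt{\Mb}$, and we do not claim that \eqref{eq_upper} is tight for strongly clustered networks with $\Mo>\Mb$. Scattered networks in two or more dimensions are not covered.

\begin{thebibliography}{99}

\bibitem[Brankart et al.(2009)]{Brankart}
J.-M. Brankart, C. Ubelmann, C.-E. Testut, E. Cosme, P. Brasseur and J. Verron. Efficient parameterization of the observation error covariance matrix for square root or ensemble Kalman filters: application to ocean altimetry. \emph{Mon. Weather Rev.}, 137:1908--1927, 2009.

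\bibitem[de Boor(1976)]{deBoor76}
C. de Boor. Splines as linear combinations of B-splines. A survey. In \emph{Approximation Theory II}, pages 1--47. Academic Press, 1976.

\bibitem[de Boor and Pinkus(2003)]{deBoorPinkus}
C. de Boor and A. Pinkus. The B-spline recurrence relations of Chakalov and of Popoviciu. \emph{J. Approx. Theory}, 124:115--123, 2003.

\bibitem[Goux et al.(2022)]{Goux22}
O. Goux, S. G\"urol, A. T. Weaver, Y. Diouane and O. Guillet. Impact of correlated observation errors on the convergence of the conjugate gradient algorithm in variational data assimilation. arXiv:2212.02305, 2022. Journal version: Impact of correlated observation errors on the conditioning of variational data assimilation problems, \emph{Numer. Linear Algebra Appl.}, 2024.

\bibitem[Goux et al.(2025)]{Goux25}
O. Goux, A. T. Weaver, S. G\"urol, O. Guillet and A. Piacentini. On the impact of observation error correlations in data assimilation, with application to along-track altimeter data. arXiv:2503.09140, 2025.

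\bibitem[Guillet et al.(2019)]{Guillet}
O. Guillet, A. T. Weaver, X. Vasseur, Y. Michel, S. Gratton and S. G\"urol. Modelling spatially correlated observation errors in variational data assimilation using a diffusion operator on an unstructured mesh. \emph{Q. J. R. Meteorol. Soc.}, 145:1947--1967, 2019.

\bibitem[Guinness(2019)]{Guinness}
J. Guinness. Inverses of Mat\'ern covariances on grids. arXiv:1912.11914, 2019.

\bibitem[Haben et al.(2011)]{Haben}
S. A. Haben, A. S. Lawless and N. K. Nichols. Conditioning and preconditioning of the variational data assimilation problem. \emph{Comput. Fluids}, 46:252--256, 2011.

\bibitem[Lindgren et al.(2011)]{Lindgren}
F. Lindgren, H. Rue and J. Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B}, 73:423--498, 2011.

\bibitem[Mirouze and Weaver(2010)]{Mirouze}
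I. Mirouze and A. T. Weaver. Representation of correlation functions in variational assimilation using an implicit diffusion operator. \emph{Q. J. R. Meteorol. Soc.}, 136:1421--1443, 2010.

\bibitem[Saad(2003)]{Saad}
Y. Saad. \emph{Iterative Methods for Sparse Linear Systems}. SIAM, second edition, 2003.

\bibitem[Tabeart et al.(2020)]{Tabeart}
J. M. Tabeart, S. L. Dance, A. S. Lawless, N. K. Nichols and J. A. Waller. New bounds on the condition number of the Hessian of the preconditioned variational data assimilation problem. arXiv:2010.08416, 2020.

\bibitem[Tibshirani(2020)]{Tibshirani}
R. J. Tibshirani. Divided differences, falling factorials, and discrete splines: another look at trend filtering and related problems. arXiv:2003.03886, 2020.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{pr_cons}}
\label{app_prop}

Write $h=\hmax\le\ell$, $\po(s)=\sum_ka_ks^k$ and $\mathbf{G}=[G(z_j-z_{j'})]$. The matrix $\bR$ does not depend on the model grid, which we may therefore subdivide. Equations~\eqref{eq_samp} and \eqref{eq_dual} give
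\[
\go\hb^{-1}\bH\,\po(-\Lap)^{-1}\bH^\T\preceq\Big(1+\frac{h^2}{6\Lo^2}\Big)\bR .
\]
As $\hb\to0$, the left-hand side tends to $\go\mathbf{G}$ by dominated convergence in its Fourier sum, since $s_q\ge16q^2/\ell^2$ for $|q|\le n/2$. Thus $(1+h^2/(6\Lo^2))\bR-\go\mathbf{G}$ is positive semi-definite, and its elements are bounded in modulus by its largest diagonal element. It suffices to show that $[\bR]_{j,j}\le\go G(0)+O(h)$. By translation, we take $j=0$ and $z_0=0$.

Put $\xi^0_j=(z_{j-1}+z_j)/2$ and $\xi^k_j=(z_j+\dots+z_{j+k-1})/k$ for $k\ge1$. Then $\xi^k_{j+1}-\xi^k_j=w^k_j$ and $\xi^k_j<\xi^{k+1}_j<\xi^k_{j+1}$. Let $\by^\T\bQ[\po]\by=1$. Let $f_k$ be the step function equal to $[\bD_k\by]_j$ on $[\xi^k_j,\xi^k_{j+1})$, and let $F_k$ be the piecewise linear interpolant of the values $[\bD_k\by]_j$ at the points $\xi^{k+1}_j$. With integrals taken over a period,
\[
\sum_ka_k\int f_k^2=1,\qquad F_k'=f_{k+1},\qquad |F_k-f_k|\le h|f_{k+1}| .
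\]
The last inequality holds because, on $[\xi^{k+1}_j,\xi^{k+1}_{j+1})$, both $F_k$ and $f_k$ lie between $[\bD_k\by]_j$ and $[\bD_k\by]_{j+1}$.

The function $G$ has $2\Mo-1$ square-integrable derivatives. Parseval's identity gives $\sum_ka_k\int(G^{(k)})^2=G(0)$ and
\[
y_0=F_0(0)=a_0\int GF_0+\sum_{k=1}^{\Mo}(-1)^{k-1}a_k\int G^{(2k-1)}f_1 .
\]
For $1\le r<k\le\Mo$, replacing $f_r$ by $F_r$ and integrating by parts gives
\[
\int G^{(2k-r)}f_r=-\int G^{(2k-r-1)}f_{r+1}+O(h).
\]
Also $\int GF_0=\int Gf_0+O(h)$. Hence $y_0=\sum_ka_k\int G^{(k)}f_k+O(h)$, and $|y_0|\le G(0)^{1/2}+O(h)$ by the Cauchy--Schwarz inequality. Since $[\bR]_{0,0}/\go$ is the maximum of $y_0^2$ over such $\by$, the result follows. \qed

\section{Proof of Theorem~\ref{th_main}}
\label{app_main}

Let $\Lambda=4/\hmin^2$. On an irregular network, the matrices $\bQ_k$ need not have a common eigenbasis. The next lemma compares two diffusion models through the signs of polynomial coefficients instead.

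\begin{lemma}
\label{lm_cmp}
Let $p(s)=(1+L^2s)^M$ and $\tilde p(s)=(1+\tilde L^2s)^{\tilde M}$, with $L,\tilde L>0$ and integers $M\ge\tilde M\ge1$. If $C\ge\max\{1,p(\Lambda)/\tilde p(\Lambda)\}$, then $\bQ[p]\preceq C\,\bQ[\tilde p]$.
\end{lemma}
\begin{proof}
All weights are at least $\hmin$. With $\mathbf{v}=\bD_k\by$, this gives
\begin{equation}
\by^\T\bQ_{k+1}\by=\sum_j\frac{(v_{j+1}-v_j)^2}{w^{k+1}_j}\le\frac4{\hmin}\sum_jv_j^2\le\Lambda\,\by^\T\bQ_k\by .
\label{eq_inv}
\end{equation}
The non-negative sequence $e_k=\Lambda^{-k}\by^\T\bQ_k\by$ is thus non-increasing.

For $0\le k\le\tilde M$, let $r_k$ be the ratio of the coefficients of $s^k$ in $p$ and $\tilde p$. Then $r_0=1\le C$, and
\[
\frac{r_{k+1}}{r_k}=\frac{L^2}{\tilde L^2}\,\frac{M-k}{\tilde M-k},\qquad 0\le k<\tilde M,
\]
is non-decreasing in $k$. Once $r_k$ exceeds $C$, it therefore keeps increasing. The coefficients $f_k$ of $f=C\tilde p-p$ are also non-positive for $k>\tilde M$. So there is $k_0\ge0$ with $f_k\ge0$ for $k\le k_0$ and $f_k\le0$ for $k>k_0$. It follows that
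\[
\by^\T\bQ[f]\by=\sum_kf_k\Lambda^ke_k\ge e_{k_0}f(\Lambda)\ge0. \qedhere
\]
\end{proof}

\paragraph{Upper bound.}
Let $C=\max_{[0,\Lambda]}\phi$, so that $C\ge\phi(0)=1$. We construct a polynomial $c$ with non-negative coefficients such that
\begin{equation}
c_1\ge\Mb\Lb^2c_0,\qquad \bQ[\po]\preceq\bQ[c],\qquad c(s)\le C\pb(s)\quad\text{for all }s\ge0 .
\label{eq_c}
\end{equation}
Lemma~\ref{lm_up}, with $L^2=\Mb\Lb^2$, then gives
\[
\bH^\T\bR^{-1}\bH\preceq\go^{-1}(1+\varepsilon)\hb\,c(-\Lap)\preceq(1+\varepsilon)\alpha C\,\bB^{-1},
\]
and \eqref{eq_upper} follows from \eqref{eq_ray}.

If $\Mo\ge\Mb$, take $c=C\pb$ and apply Lemma~\ref{lm_cmp}.

If $\Mo<\Mb$, put $L_1=\Lb\sqrt{\Mb/\Mo}$ and $p_L(s)=(1+L^2s)^{\Mo}$. For $L\ge L_1$, every positive multiple of $p_L$ satisfies the first condition in \eqref{eq_c}. The derivative of $p_L/\pb$ has the sign of
\[
\Mo L^2-\Mb\Lb^2-(\Mb-\Mo)L^2\Lb^2s,
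\]
so $p_L/\pb$ attains its maximum over $[0,\infty)$ at the point $s^\star(L)$ of \eqref{eq_star}. This point increases continuously with $L$, and $s^\star(L_1)=0$. There are three cases.
\begin{itemize}
\item If $\Lo\le L_1$, take $c=p_{L_1}$. Its coefficients are at least those of $\po$, and $c/\pb\le1\le C$.
\item If $\Lo>L_1$ and $s^\star(\Lo)\le\Lambda$, take $c=\po$. The maximum of $c/\pb$ over $[0,\infty)$ is then $C$.
\item If $\Lo>L_1$ and $s^\star(\Lo)>\Lambda$, choose $L\in(L_1,\Lo)$ with $s^\star(L)=\Lambda$ and take $c=(\po(\Lambda)/p_L(\Lambda))\,p_L$. The prefactor exceeds one, so Lemma~\ref{lm_cmp} gives $\bQ[\po]\preceq\bQ[c]$. The maximum of $c/\pb$ is attained at $\Lambda$ and equals $\phi(\Lambda)\le C$.
\end{itemize}

\paragraph{Lower bound.}
For $u_t=e^{2\pi\mathrm{i}qt/n}$, we have $\bu^*\bB^{-1}\bu=\ell\,\pb(s_q)/\gb$. Since the weights sum to $\ell$, Lemma~\ref{lm_low} gives
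\[
\bu^*\bH^\T\bR^{-1}\bH\bu\ge(1-\Mo\delta^2s_q/12)\,\ell\,\po(s_q)/\go .
\]
Substitution in \eqref{eq_ray} proves \eqref{eq_lower}.

\paragraph{Optimality of the constant.}
Take $\Mo=\Mb=1$, $\Lo=\Lb=L$, $z_j=2j\hb$ and $n$ divisible by $4$. Then $\eta=1+\alpha$ and $\varepsilon=\hb^2/(2L^2)$. For $u_t=\cos(\pi t/2)$, we have $[\bH\bu]_j=(-1)^j$, and \eqref{eq_ray} gives
\[
\frac{\kappa(\bS)-1}{\eta-1}\ge\frac{\ell(1+L^2/\hb^2)}{(\ell/2)(1+2L^2/\hb^2)}=1+\frac{\varepsilon}{1+\varepsilon}.
\]
Letting $\hb/L\to0$ shows that $\varepsilon$ cannot be multiplied by any fixed number smaller than one. \qed

\section{Proof of Theorem~\ref{th_fe}}
\label{app_fe}

Part (i) was shown after \eqref{eq_Rfe}. Below, $c$ and $C$ denote positive constants that depend only on $\ell$ and the covariance parameters.

\paragraph{The finite element differences.}
Put $\mathbf{A}=\bQ_0^{-1}\bQ_1$. The matrix $\widehat\bR^{-1}$ is given by \eqref{eq_R} with $\bQ_k$ replaced by $\widehat\bQ_k=\bQ_0\mathbf{A}^k$. Define $\widehat\bD_k$ by the recursion \eqref{eq_D} with the weights
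\[
\widehat w^{2r}_j=w^0_{j+r},\qquad \widehat w^{2r+1}_j=g_{j+r}.
\]
By induction, $[\widehat\bD_{2r}\by]_j=(-1)^r[\mathbf{A}^r\by]_{j+r}$. Since $\widehat\bQ_{2r}=(\mathbf{A}^r)^\T\bQ_0\mathbf{A}^r$ and $\widehat\bQ_{2r+1}=(\mathbf{A}^r)^\T\bQ_1\mathbf{A}^r$, we obtain
\[
\by^*\widehat\bQ_k\by=\sum_{j=0}^{m-1}\widehat w^k_j\,|[\widehat\bD_k\by]_j|^2 .
\]
The two sets of weights agree for $k\le2$. For $k=3$,
\begin{equation}
[\widehat\bD_3\by]_j=\tau_j[\bD_3\by]_j,\qquad
\by^*\widehat\bQ_3\by=\sum_j\tau_jw^3_j|[\bD_3\by]_j|^2,\qquad
\tau_j=\frac{g_j+g_{j+1}+g_{j+2}}{3g_{j+1}}\le\frac{\hmax}{\hmin}.
\label{eq_tau}
\end{equation}

\paragraph{Upper bounds.}
If $\Mo=3$, then \eqref{eq_tau} gives $\widehat\bR^{-1}\preceq(\hmax/\hmin)\bR^{-1}$. This proves the inequality in (ii), in which $\kappa(\bS)\le C$ by Theorem~\ref{th_main}.

In (iii) and (iv), we use $\|\partial^k\bu\|^2\le C\,\bu^\T\bB^{-1}\bu$ for $0\le k\le\Mb$. By Lemma~\ref{lm_up}, the terms with $k\le2$ contribute at most $C$ to the quotient in \eqref{eq_ray}. The proof of \eqref{eq_inv} also applies to $\widehat\bQ_k$. With \eqref{eq_tau} and \eqref{eq_contr}, it gives
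\[
\bu^\T\bH^\T\widehat\bQ_k\bH\bu\le2(4/h^2)^{k-3}\|\partial^3\bu\|^2,\qquad k\ge3,
\]
which proves the upper bound in (iii).

In (iv), this estimate handles $k=3$. Let $4\le k\le\Mo$. For all but at most $k$ indices $j$ in a period, the nodes $z_j,\dots,z_{j+k}$ are equally spaced, and the $j$-th terms of the quadratic forms of $\widehat\bQ_k$ and $\bQ_k$ coincide. For the other indices, $\widehat w^k_j\le2h$, and \eqref{eq_tau} and Lemma~\ref{lm_avg} give
\[
|[\widehat\bD_k\bH\bu]_j|\le2(2/h)^{k-3}\max_t|[\partial^3\bu]_t| .
\]
As $\partial^3\bu$ has zero mean, its maximum modulus is at most its total variation over a period, which is at most $\sqrt\ell\,\|\partial^4\bu\|$. Hence
\[
\bu^\T\bH^\T\widehat\bQ_k\bH\bu\le\|\partial^k\bu\|^2+Ch^{7-2k}\|\partial^4\bu\|^2,
\]
which proves the upper bound in (iv).

\paragraph{Lower bounds.}
Take $u_t=e^{2\pi\mathrm{i}t/n}$. Since $16/\ell^2\le s_1\le4\pi^2/\ell^2$, we have $\bu^*\bB^{-1}\bu\le C$. With $k=\Mo$, \eqref{eq_ray} therefore gives
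\begin{equation}
\kappa(\widehat\bS)\ge c\sum_{j=0}^{m-1}\widehat w^k_j\,|[\widehat\bD_k\bH\bu]_j|^2 .
\label{eq_test}
\end{equation}

In (ii), Lemma~\ref{lm_low} gives $|[\bD_3\bH\bu]_j|^2\ge c$ for small $\hmax$. At least $\ell/(2\hmax)$ indices in a period have $g_{j+1}=\hmin$, and for them $\tau_jw^3_j\ge4\hmax^2/(9\hmin)$. Equations~\eqref{eq_tau} and \eqref{eq_test} give $\kappa(\widehat\bS)\ge c\hmax/\hmin$.

In (iii) and (iv), define
\[
e^3_j=\tau_j,\qquad e^{r}_j=h\,(e^{r-1}_{j+1}-e^{r-1}_j)/\widehat w^r_j\quad(r\ge4).
\]
The number $e^k_j$ depends only on the ratios $g_j/h,\dots,g_{j+k-1}/h$. Let $v_j$ be the value of $\partial^3\bu$ at $z_j$, so that $|v_j|=s_1^{3/2}\ge c$. On $[z_j,z_{j+k}]$, the sequence $\partial^3\bu$ differs from $v_j$ by at most $Ch$. By Lemma~\ref{lm_avg}, $[\bD_3\bH\bu]_{j'}=v_j+O(h)$ for $j\le j'\le j+k-3$. Applying \eqref{eq_tau} and then $k-3$ steps of the recursion, we find, uniformly in $j$,
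\begin{equation}
h^{k-3}[\widehat\bD_k\bH\bu]_j=v_je^k_j+O(h).
\label{eq_pattern}
\end{equation}

For gaps alternating between $h$ and $2h$, the sequence $e^3$ alternates between $5/3$ and $2/3$. By induction, $e^k$ has period two and non-zero elements of alternating sign for all $k\ge4$. For small $h$, \eqref{eq_pattern} gives $|[\widehat\bD_k\bH\bu]_j|\ge ch^{3-k}$ for every $j$. The weights sum to $\ell$, so \eqref{eq_test} gives $\kappa(\widehat\bS)\ge ch^{6-2k}$.

For the infinite pattern of gaps $(\dots,h,h,2h,h,h,\dots)$, we have $e^3=(\dots,1,\frac43,\frac23,\frac43,1,\dots)$. Thus $e^4$ is non-zero and finitely supported. Such a sequence is not constant, so both properties pass to $e^5,\dots,e^k$. For small $h$, every string of $k$ consecutive gaps of this pattern occurs in the network of (iv). By \eqref{eq_pattern}, at least one term in \eqref{eq_test} is then at least $ch^{7-2k}$. \qed

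\section{Proof of Theorem~\ref{th_dim}}
\label{app_dim}

Since $\delta>0$, some grid point is unobserved and $\kappa(\bS)=\lambda_{\max}(\bS)$. The matrix $\bH$ is the Kronecker product of the 1D selection matrices $\bH^{(r)}$. Let $\Lap^{(r)}$ be the 1D Laplacians, and put $L^2=\delta\Lb$. Since $\bQ^{(r)}_0\preceq\bQ^{(r)}_0+L^2\bQ^{(r)}_1$, Lemma~\ref{lm_up} gives
\[
(\bH^{(r)})^\T\bQ^{(r)}_0\bH^{(r)}\preceq\Big(1+\frac{\delta}{6\Lb}\Big)\hb\big(\bI_n-L^2\Lap^{(r)}\big).
\]
We use this inequality for the factors in \eqref{eq_Rd} with $k_r=0$, and \eqref{eq_contr} for the others. Kronecker products preserve $\preceq$ between positive semi-definite matrices, and all the resulting bounds are diagonal in the Fourier basis.

Consider a product of Fourier modes with 1D eigenvalues $x_1,\dots,x_d$, and let $s=x_1+\dots+x_d$. Then $1+L^2x_r\le1+L^2s$, and every multi-index $\mathbf{k}\ne0$ has at most $d-1$ zero components. It follows that $\bH^\T\bR^{-1}\bH\preceq\go^{-1}\hb^d\,\tilde p(-\Lap)$, where
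\[
\tilde p(s)=\Big(1+\frac{\delta}{6\Lb}\Big)^d\Big[(1+L^2s)^d+(1+L^2s)^{d-1}\big(\po(s)-1\big)\Big].
\]
The polynomial $\tilde p-\po$ has degree at most $\Mo+d-1\le\Mb$, and its coefficients are $O(\delta)$. Hence $\tilde p/\pb\le\phi+O(\delta)$ uniformly on $[0,\infty)$, which gives the upper bound.

For the lower bound, insert the same product mode in \eqref{eq_ray} and apply Lemma~\ref{lm_low} in each direction. For $k_1+\dots+k_d\le\Mo$,
\[
\prod_{r=1}^d\max\Big\{0,\,1-\frac{k_r\delta^2x_r}{12}\Big\}\ge1-\frac{\Mo\delta^2s}{12}.
\]
Therefore $\kappa(\bS)\ge1+\alpha(1-\Mo\delta^2s/12)\phi(s)$. The function $s\phi(s)$ is bounded because $\Mo<\Mb$, and $\delta^2\le\Lb\delta$. This completes the proof. \qed

\end{document}
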